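\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{note}[thm]{Note}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tw}{\widetilde{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Stabilization of port-Hamiltonian systems with implicit energy]
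{Well-Posedness and Boundary Stabilization of Linear Port-Hamiltonian
Systems with Implicitly Defined Positive Energy on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the boundary port-Hamiltonian systems
$\partial_tP(\partial_z)\xi=J(\partial_z)S(\partial_z)\xi$ on
Stokes-Lagrange subspaces introduced by Maschke and van der Schaft, with
constant coefficients on a bounded interval. The operators may have any
size and order and singular leading coefficients. We assume that nonzero
compactly supported states have positive energy. The energy ports can then
be chosen so that the Hamiltonian density is nonnegative, and the leading
term $c(\lambda)s^\nu$ of $\det(\lambda P(s)-J(s)S(s))$ decides
well-posedness and stabilizability. The power and energy port variables
reduce to $\nu$ effective ones at each end, and the maximal passive
relations between these give exactly the contraction semigroups of the
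system. The system is exponentially stabilizable through its ports if and
only if $c$ is constant. In that case every boundary condition that is
strictly passive at both ends stabilizes it. If $c$ is not constant and no
dispersion branch is constant, every such condition yields decay of exact
order $t^{-1/\alpha}$ on an explicit dense class of states, where
$\alpha\in(1,2]$ is computed from the dispersion relation. The elastic rod
with non-local elasticity is of the second kind, with $\alpha=2$.
\end{abstract}

\maketitle

\section{Introduction}

The linear theory of boundary port-Hamiltonian systems on an interval rests
on two facts. First, the boundary conditions that generate contraction
semigroups are the maximal passive relations between the boundary port
variables \cite{LZM}. Second, sufficient damping at these ports makes the
energy decay exponentially \cite{VZLM,JZ,AJ}. In these works the energy is
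an explicit function of the state and contains no spatial derivatives.

Maschke and van der Schaft \cite{MS} enlarged the class by replacing the
Hamiltonian with a pair $(P,S)$ of reciprocal differential operators. The
resulting systems,
\begin{equation}\label{eq:sys}
\frac{\partial}{\partial t}P\Bigl(\frac{\partial}{\partial z}\Bigr)\xi
=J\Bigl(\frac{\partial}{\partial z}\Bigr)
S\Bigl(\frac{\partial}{\partial z}\Bigr)\xi ,
\end{equation}
cover symplectic formulations and non-local materials. They have
\emph{energy} ports besides the usual \emph{power} ports. Their analysis by
semigroup methods is left open in the conclusions of \cite{MS}. Later work
has compared implicit and explicit representations \cite{BH1,FR} and treated
several space dimensions \cite{BH2}. Generation results are known for
dissipative partial differential-algebraic equations under operator-theoretic
hypotheses \cite{JM}, and boundary triplets have been constructed for a class
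of implicit systems \cite{GPPS}. Recently, sufficient conditions for
generation were given for canonical systems whose Hamiltonian contains first
derivatives, with variable coefficients \cite{LES}. To our knowledge, neither
the admissible boundary conditions nor the stabilizable systems have been
determined for general $(J,P,S)$.

In fact, neither of the two classical statements carries over as it stands.
The power and energy ports are in general dependent, so that a maximal
passive relation between them may overdetermine the system. Moreover, short
waves in a non-local medium may travel arbitrarily slowly. Related
obstructions to controllability are known for the linearized
Benjamin-Bona-Mahony and improved Boussinesq equations \cite{Micu,CC}.

In this paper we settle both questions for all constant coefficient systems
\eqref{eq:sys} with positive energy, in the sense of
Assumption~\ref{ass}. Write
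\begin{equation}\label{eq:Delta}
\Delta(\lambda,s):=\det\bigl(\lambda P(s)-J(s)S(s)\bigr)
=c(\lambda)s^\nu+\text{lower powers of }s,\qquad c\not\equiv0 .
\end{equation}
The degree $\nu$ is the number of effective port variables at each end, and
the contraction semigroups are obtained by imposing $\nu$ passive conditions
on these variables (Theorems~\ref{thm:ports} and~\ref{thm:gen}). The system
is exponentially stabilizable through its ports if and only if $c$ is
constant (Theorem~\ref{thm:exp}). Otherwise some dispersion branches stay
bounded for large wave numbers $k$. If none of them is constant, we find the
exact decay rate under any boundary condition that is strictly passive at
both ends (Theorem~\ref{thm:rate}). It obeys a parity law. A branch that
approaches its limit like $k^{-r}$ contributes the exponent $1+1/r$ if $r$
is odd and $1+2/r$ if $r$ is even, and the rate is $t^{-1/\alpha}$ with
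$\alpha$ the largest of these exponents.

Several tools are borrowed. The two-variable polynomial calculus is that of
\cite{WT,MS}. The fixed point argument in Proposition~\ref{prop:pos} adapts
Willems' treatment of reciprocal passive systems \cite{W}. The neutrality of
half of a Jordan chain is familiar from indefinite linear algebra
\cite{GLR}. Evaluating a transformed equation at the complex roots of the
dispersion relation is characteristic of Fokas' method \cite{Fokas}. The
passage from resolvent bounds to decay rates follows \cite{BCT}.

Section~\ref{sec:rem} recalls the class of systems and gives two motivating
examples. In Section~\ref{sec:first} we derive a first-order representation
and a nonnegative Hamiltonian. Section~\ref{sec:gen} treats effective ports
and boundary conditions. Section~\ref{sec:stab} treats stabilization and
decay rates, and applies the results to rods and beams.

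\section{Reminder on Stokes-Lagrange subspaces and motivating examples}
\label{sec:rem}

\subsection{The class of systems}

The spatial domain is $[0,\ell]$. A real polynomial matrix $M(s)$ and the
operator $M(\partial/\partial z)$ are denoted by the same letter, and
$M^\dagger(s)=M^\top(-s)$ is the formal adjoint. Functions are complex
valued unless stated otherwise. The $L^2(0,\ell)$ product
$\langle\cdot,\cdot\rangle$ is antilinear in its first argument. We put
\[
\Theta_n=\begin{pmatrix}0&-I_n\\ I_n&0\end{pmatrix},\qquad
\Xi_n=\begin{pmatrix}0&I_n\\ I_n&0\end{pmatrix}.
\]
Two consequences of the Smith form will be used freely. A square matrix $M$
with $\det M\not\equiv0$ is surjective on smooth functions and on
distributions, and its kernel consists of exponential polynomials and has
dimension $\deg\det M$. A matrix of full column rank at every $s\in\C$ has
a polynomial left inverse.

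Let $J,P,S\in\R[s]^{n\times n}$ with $J^\dagger=-J$. As in \cite{MS}, the
operator $R=\binom PS$ is \emph{maximally reciprocal}:
\[
Q:=S^\dagger P=P^\dagger S,\qquad
\operatorname{rank}R(s)=n\quad\text{for all }s\in\C .
\]
The energy and co-energy variables are $x=P\xi$ and $e=S\xi$. The power port
variables $Te$ and the energy port variables $\chi=P_\partial\xi$,
$\varepsilon=S_\partial\xi$ come from minimal factorizations
\begin{align}
J^\top(\zeta)+J(\eta)&=(\zeta+\eta)\,T^\top(\zeta)\Sigma_JT(\eta),
\label{eq:J}\\
R^\top(\zeta)\Theta_nR(\eta)&=(\zeta+\eta)\,
R_\partial^\top(\zeta)\Theta_pR_\partial(\eta),\qquad
R_\partial=\binom{P_\partial}{S_\partial}.\label{eq:R}
\end{align}
Here $\Sigma_J$ is a nonsingular symmetric $\delta\times\delta$ matrix.
Minimality means that the rows of $T$ are linearly independent over $\R$,
and so are those of $R_\partial$. The matrix $R_\partial$ may be multiplied
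on the left by any symplectic matrix. The Hamiltonian of \cite{MS} is defined
by the symmetric two-variable polynomial matrix
\begin{equation}\label{eq:H}
H(\zeta,\eta)=S^\top(\zeta)P(\eta)
-(\zeta+\eta)S_\partial^\top(\zeta)P_\partial(\eta).
\end{equation}
The following assumption is in force throughout the paper.

\begin{assumption}[Positive energy]\label{ass}
$Q(ik)\ge0$ for all $k\in\R$, and $\det Q\not\equiv0$.
\end{assumption}

By Plancherel's theorem, this says that $\int_\R e^*x\,dz>0$ for every
nonzero smooth $\xi$ of compact support. Proposition~\ref{prop:pos} below
shows that $R_\partial$ can then be chosen such that
\begin{equation}\label{eq:D}
H(\zeta,\eta)=D^\top(\zeta)D(\eta)
\end{equation}
for a real polynomial matrix $D$. All our results hold for every such
choice. Thus $Q=D^\dagger D$, the Hamiltonian is
$\mathfrak H=\frac12\|D\xi\|^2$, and the \emph{energy space} $X$ is the
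closure in $L^2(0,\ell)$ of the set of all $D\xi$ with $\xi$ smooth. We call
$\mathfrak H$ \emph{definite} if $D\xi=0$ implies $\xi=0$. This is assumed
only where stated.

\begin{definition}
A \emph{motion} is a pair $u=(\xi,\psi)$ of smooth functions on $[0,\ell]$
with $P\psi=JS\xi$. Its state, flow and port vector are
\[
y=D\xi,\qquad f=D\psi,\qquad
w=(TS\xi,\;S_\partial\xi,\;P_\partial\psi)\in\C^q,\qquad q=\delta+2p .
\]
The space of motions with $\psi=\lambda\xi$ is denoted by $\cN_\lambda$.
\end{definition}

The function $\psi$ stands for $\partial\xi/\partial t$. We equip $\C^q$
with the nondegenerate Hermitian form
$[w_1,w_2]=w_1^*\diag(\Sigma_J,-\Xi_p)w_2$. For two motions, \eqref{eq:H}
and \eqref{eq:D} give
$y_1^*f_2=e_1^*Je_2-(\varepsilon_1^*P_\partial\psi_2)'$. Adding the
corresponding expression for $f_1^*y_2$ and using \eqref{eq:J}, we obtain the
local balance equation
\begin{equation}\label{eq:local}
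y_1^*f_2+f_1^*y_2=[w_1',w_2]+[w_1,w_2'] .
\end{equation}

\subsection{Motivating examples}

\begin{example}[Rod with non-local elasticity]\label{ex:rod}
Consider the rod of \cite{HZ,MS} with unit density and modulus, and without
elastic foundation or viscosity. Let $\xi=(\sigma,v)$ consist of stress and
velocity. Then $P=\diag(1-\mu s^2,1)$ with $\mu>0$, $S=I$ and $J=s\,\Xi_1$.
The choice $S_\partial=(1\;\;0)$, $P_\partial=(-\mu s\;\;0)$ gives
\[
|y|^2=|\sigma|^2+\mu|\sigma_z|^2+|v|^2,\qquad
w=(\sigma,v,\sigma,-\mu\sigma_{zt}),\qquad
[w,w]=2\re\bar\sigma(v+\mu\sigma_{zt}).
\]
There are four port variables at each end, but only two combinations of them
carry power.
\end{example}

\begin{example}[Benjamin-Bona-Mahony equation]\label{ex:bbm}
For $\xi_t-\xi_{zzt}=\xi_z$ we have $P=1-s^2$, $S=1$, $J=s$,
$|y|^2=|\xi|^2+|\xi_z|^2$ and $w=(\xi,\xi,-\xi_{zt})$. Set the first
component of $w$ to zero at $\ell$, and the third component to zero at both
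ends. This defines a maximal subspace of $\C^3\times\C^3$ on which the
supplied power is nonpositive. Yet it imposes three conditions on an equation
of second order in $z$. Theorem~\ref{thm:gen} will confirm that it is
not admissible.
\end{example}

\section{First-order representations and nonnegative Hamiltonians}
\label{sec:first}

\subsection{First-order representation}

The next lemma replaces a Stokes-Dirac structure or a Stokes-Lagrange
subspace by a finite-dimensional one.

\begin{lemma}\label{lem:jet}
Let $M\in\R[s]^{2n\times n}$ have rank $n$ at every $s\in\C$, and let
\[
M^\top(\zeta)\Omega M(\eta)
=(\zeta+\eta)M_\partial^\top(\zeta)\Omega_\partial M_\partial(\eta),
\]
where $\Omega,\Omega_\partial$ are real and nonsingular, both symmetric or
both skew-symmetric, and the $d$ rows of $M_\partial$ are independent over
$\R$. Let $\Lambda\subset\C^{2n+2d}$ be the space of values of
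$(M\xi,M_\partial\xi,(M_\partial\xi)')$ at a point. Then:
\begin{enumerate}
\item[(a)] $\dim\Lambda=n+d$, and $\Lambda$ equals its orthogonal complement
for the form
$v_1^*\Omega v_2-\beta_1'^{\,*}\Omega_\partial\beta_2
-\beta_1^*\Omega_\partial\beta_2'$ on triples $(v,\beta,\beta')$.
\item[(b)] A smooth $v$ with $M^\dagger\Omega v=0$ equals $M\xi$, where
$\xi=M^-v$ and $M^-$ is a polynomial left inverse of $M$.
\item[(c)] Smooth functions $v,\beta$ on an interval satisfy
$(v,\beta,\beta')\in\Lambda$ pointwise if and only if $v=M\xi$ and
$\beta=M_\partial\xi$ for a smooth $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The form is nondegenerate and vanishes on $\Lambda$, so it suffices to
show $\dim\Lambda\ge n+d$. Let $U$ be the real span of the rows of
$M_\partial$, and let $U\oplus U_1$ be that of the rows of $M$, $M_\partial$
and $sM_\partial$. The derivatives of $\xi$ at a point are arbitrary, so
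$\dim\Lambda=d+\dim U_1$. Divide $\R(s)^n$ by the $\R(s)$-span of $U_1$. The
image of $U$ is finite-dimensional over $\R$ and invariant under
multiplication by $s$, hence zero. Thus the $\R(s)$-span of $U_1$ contains
the rows of $M$, and $\dim U_1\ge n$.

(b) For every $s$, the kernel of $M^\dagger(s)\Omega$ contains $\ran M(s)$
and has the same dimension. Let $Z$ be a polynomial right inverse of
$M^\dagger\Omega$. Then $I-ZM^\dagger\Omega=MM^-(I-ZM^\dagger\Omega)$. Apply
this identity to $v$.

(c) If $(v,\beta,\beta')\in\Lambda$, then
$(M\xi_1)^*\Omega v=((M_\partial\xi_1)^*\Omega_\partial\beta)'$ for all
$\xi_1$. Integrating with compactly supported $\xi_1$ gives
$M^\dagger\Omega v=0$, so $v=M\xi$. For these $\xi_1$, the function
$(M_\partial\xi_1)^*\Omega_\partial(\beta-M_\partial\xi)$ is then constant,
hence zero. Since $M_\partial\xi_1$ takes arbitrary values at an interior
point, $\beta=M_\partial\xi$. The converse is the definition of $\Lambda$.
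\end{proof}

We write $\Lambda_J$ for the space obtained from $M=\binom JI$ and
\eqref{eq:J}. We write $\Lambda_R$ for the one obtained from $M=R$ and
\eqref{eq:R}, in which case $v=(x,e)$ and $\beta=(\chi,\varepsilon)$.

\subsection{Choice of the energy boundary port variables}

\begin{proposition}\label{prop:pos}
If $Q(ik)\ge0$ for all real $k$, then $R_\partial$ in \eqref{eq:R} can be
chosen such that \eqref{eq:D} holds.
\end{proposition}

\begin{proof}
In this proof all vectors are real. Start with any $R_\partial$, and let
$\mathcal K$ be the set of symmetric $2p\times2p$ matrices $K$ for which
\[
q_K(v,\beta,\beta')=2x^\top e-2\beta^\top K\beta'
\]
is nonnegative on $\Lambda_R$. This set is closed and convex.

\emph{The set $\mathcal K$ is nonempty and bounded.} Consider piecewise
smooth solutions of $(v,\beta,\beta')\in\Lambda_R$ with continuous $\beta$.
Those of compact support satisfy $\int x^\top e\,dz\ge0$, by mollification,
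Lemma~\ref{lem:jet} and Plancherel's theorem. Every $\beta_0$ equals
$\beta(0)$ for a smooth compactly supported solution. Take the infimum of
$\int_{-\infty}^02x^\top e\,dz$ over solutions that vanish far to the left
and satisfy $\beta(0)=\beta_0$. By concatenation with a fixed continuation it
is finite, so it is a quadratic form $\beta_0^\top K\beta_0$. Concatenation
also gives $(\beta^\top K\beta)'\le2x^\top e$ along smooth solutions, that
is, $K\in\mathcal K$. For an arbitrary $K\in\mathcal K$, integrate this
inequality over each half-line along a fixed compactly supported solution
through $\beta_0$. This bounds $\beta_0^\top K\beta_0$ above and below,
independently of $K$.

\emph{Every $K\in\mathcal K$ is invertible.} If an element of $\Lambda_R$ has
$x+e=0$ and $K\beta=0$, then $0\le q_K=-2|x|^2$, so $v=0$ and $q_K=0$. If
even $\beta=0$, then Lemma~\ref{lem:jet}(a) gives $\beta'=0$. By counting
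dimensions, $(x+e,\beta)$ are therefore coordinates on $\Lambda_R$. The
elements with $x+e=0$ satisfy $\beta'=G\beta$ for some matrix $G$. If
$\beta\in\ker K$, such an element is a zero of the nonnegative form $q_K$,
hence $q_K$-orthogonal to $\Lambda_R$, and this gives $KG\beta=0$. So
$(0,e^{zG}\beta)$ is a solution, and $\beta=0$ by Lemma~\ref{lem:jet}(c).

\emph{A fixed point.} On the ambient space, $q_K$ has signature
$(n+2p,n+2p)$. Thus $\Lambda_R$ is a maximal nonnegative subspace, and its
$q_K$-orthogonal complement is nonpositive. By Lemma~\ref{lem:jet}(a), this
complement is the image of $\Lambda_R$ under
\[
(v,\beta,\beta')\mapsto
(\Xi_n\Theta_nv,\;K^{-1}\Theta_p\beta,\;K^{-1}\Theta_p\beta').
\]
This map pulls $q_K$ back to $-q_{K^\#}$, where
$K^\#=\Theta_pK^{-1}\Theta_p$. Hence $K\mapsto K^\#$ maps $\mathcal K$
continuously into itself, and Brouwer's theorem gives a fixed point $K$.

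Then $(\Theta_p^{-1}K)^2=I$. On either eigenspace of $\Theta_p^{-1}K$, the
form $\beta_1^\top K\beta_2=\pm\beta_1^\top\Theta_p\beta_2$ is both symmetric
and skew-symmetric, hence zero. The eigenspaces are therefore complementary
Lagrangian subspaces. In symplectic coordinates adapted to them,
$\Theta_p^{-1}K=\diag(I,-I)$, that is, $K=\Xi_p$. For the corresponding
$R_\partial$, the quadratic differential form defined by \eqref{eq:H} is
$\frac12q_K\ge0$. Its coefficient matrix is thus positive semidefinite, and
factorizing it gives $D$.
\end{proof}

\section{Effective boundary port variables and contraction semigroups}
\label{sec:gen}

\subsection{Effective boundary port variables}

\begin{definition}
Let $W\subset\C^q$ be the span of all values $w(z)$ of all motions. Let
$\tW$ be the quotient of $W$ by the radical of $[\cdot,\cdot]$ on $W$. The
class $\tw\in\tW$ of $w$ is the vector of \emph{effective port variables}.
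\end{definition}

Passing to $W$ removes the dependencies between the ports. Passing to $\tW$
removes the directions that do not appear in the balance equation. Note that
$\Delta(\lambda,\cdot)\not\equiv0$ for $\re\lambda\ne0$, because at $s=ik$
the Hermitian part of $S^*(\lambda P-JS)$ is $(\re\lambda)Q(ik)$. For such
$\lambda$, therefore, $\dim\cN_\lambda=\deg\Delta(\lambda,\cdot)<\infty$.

\begin{thm}\label{thm:ports}
Under Assumption~\ref{ass}, for $\re\lambda\neq0$ and $z\in[0,\ell]$ the map
$u\mapsto\tw(z)$ is an isomorphism from $\cN_\lambda$ onto $\tW$. In
particular, $\dim\tW=\nu$.
\end{thm}

\begin{proof}
\emph{Step 1: a regular pencil.} Let $\cZ_0$ be the space of tuples of
vectors $(x,e,\tau,\tau',\beta,\beta')$, with $\beta=(\chi,\varepsilon)$,
such that
\[
((\lambda x,e),\tau,\tau')\in\Lambda_J,\qquad
((x,e),\beta,\beta')\in\Lambda_R .
\]
These are $2n+q$ equations in $2n+2q$ unknowns, so $\dim\cZ_0\ge q$. Put
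$w=(\tau,\varepsilon,\lambda\chi)$ and
$w'=(\tau',\varepsilon',\lambda\chi')$. Choose a function $\xi$ that realizes
the element of $\Lambda_R$ at $0$, and put $y=(D\xi)(0)$ and $f=\lambda y$.
The derivation of \eqref{eq:local} only involved values at one point. Hence
\eqref{eq:local} holds whenever each argument is an element of $\cZ_0$ or the
value of a motion at a point. In particular,
\begin{equation}\label{eq:sign}
\re[w,w']=(\re\lambda)|y|^2\quad\text{on }\cZ_0 .
\end{equation}

The map from $\cZ_0$ to the pairs $(w,w')$ is injective. Indeed, by
Lemma~\ref{lem:jet}(c), a nonzero element of its kernel multiplied by
arbitrary smooth scalar functions would make $\cN_\lambda$
infinite-dimensional. Let $\cZ$ be the image. The form $\re[w,w']$ has
signature $(q,q)$ and is semidefinite on $\cZ$, so $\dim\cZ=q$. Thus
$\cZ=\{F_1w'=F_0w\}$ with square matrices $F_0,F_1$. By
Lemma~\ref{lem:jet}(c), $u\mapsto w$ is an isomorphism from $\cN_\lambda$
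onto the smooth solutions of $F_1w'=F_0w$. As this space is
finite-dimensional, the pencil $sF_1-F_0$ is regular.

The Weierstrass form now gives $\C^q=V\oplus V_\infty$. Here $u\mapsto w(z)$
maps $\cN_\lambda$ isomorphically onto $V$. The space $V_\infty$ has a basis
consisting of chains $b_1,\dots,b_r$ with $(b_{i-1},b_i)\in\cZ$, where
$b_0=0$.

\emph{Step 2: the chains.} Call $(w,w')\in\cZ$ \emph{null} if
$\re[w,w']=0$. By \eqref{eq:sign} a null pair has $y=f=0$, so
\begin{equation}\label{eq:null}
[w',w_2]+[w,w_2']=0
\end{equation}
whenever $(w_2,w_2')$ lies in $\cZ$ or comes from a motion.

Suppose that the first $i$ pairs $(b_0,b_1),\dots,(b_{i-1},b_i)$ of a chain
are null, which is true for $i=1$. For any chain $a_1,\dots,a_{r'}$,
repeated use of \eqref{eq:null} gives
\begin{equation}\label{eq:chain}
[b_i,a_l]=-[b_{i-1},a_{l+1}]=\dots=\pm[b_0,a_{l+i}]=0
\qquad\text{if }i+l\le r' .
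\end{equation}
Taking $a=b$ and $l=i+1$ shows that the next pair is null if $2i+1\le r$. So
the first $\lceil r/2\rceil$ pairs of every chain are null.

Let $U$ be spanned by the $b_i$ with $i\le\lceil r/2\rceil$, and $U_0$ by
those with $i\le\lfloor r/2\rfloor$, over all chains. For a motion,
\eqref{eq:null} gives $[b_i,w(z)]=-\frac{d}{dz}[b_{i-1},w(z)]$ for
$i\le\lceil r/2\rceil$. By induction, $[U,W]=0$. Furthermore
$\lfloor r/2\rfloor+\lceil r'/2\rceil\le\max(r,r')$. Hence \eqref{eq:chain},
with the two chains exchanged if necessary, gives $[U_0,U]=0$.

\emph{Step 3: dimensions.} Let $U^{[\perp]}$ be the orthogonal complement of
$U$ for $[\cdot,\cdot]$. It contains $V\oplus U_0$. Since
$\dim U+\dim U_0=\dim V_\infty$, we get $U^{[\perp]}=V\oplus U_0$. The
radical of this space is $U\cap(V\oplus U_0)=U_0$, so the form is
nondegenerate on $V$. Finally, $V\subset W\subset U^{[\perp]}$ gives
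$W=V\oplus(W\cap U_0)$, and $W\cap U_0$ is the radical of $W$. Thus
$V\to\tW$ is an isomorphism. Choosing $\lambda$ with $c(\lambda)\ne0$ gives
$\dim\tW=\nu$.
\end{proof}

\subsection{Boundary conditions}

Put $\tr u=(\tw(0),\tw(\ell))\in\tW^2$, and fix a norm on $\tW$. Integrating
\eqref{eq:local} gives
\begin{equation}\label{eq:green}
\langle y_1,f_2\rangle+\langle f_1,y_2\rangle=\{\tr u_1,\tr u_2\}
:=[\tw_1(\ell),\tw_2(\ell)]-[\tw_1(0),\tw_2(0)].
\end{equation}
The form $\{\cdot,\cdot\}$ on $\tW^2$ has signature $(\nu,\nu)$.

\begin{definition}
A subspace $\cM\subset\tW^2$ of dimension $\nu$ is a \emph{maximal passive}
boundary condition if $\{\cdot,\cdot\}$ is nonpositive on it. It is
\emph{strictly passive} if moreover the form is negative definite on it. The
closure in $X\times X$ of the pairs $(y,f)$ of all motions with
$\tr u\in\cM$ is denoted by $\cA_\cM$.
\end{definition}

Strictly passive conditions always exist. They damp all effective ports at
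both ends. Recall that a subspace $\cA\subset X\times X$ is
\emph{m-dissipative} if $\re\langle y,f\rangle\le0$ on $\cA$ and the
differences $y-f$ fill $X$. It then has no proper dissipative extension, and
$\{f:(0,f)\in\cA\}$ is the orthogonal complement of its domain. Projecting
$f$ onto the closure of the domain defines an operator $A$, which generates a
contraction semigroup $e^{tA}$ on that closure.

\begin{thm}\label{thm:gen}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] If $\cM$ is maximal passive, then $\cA_\cM$ is m-dissipative.
\item[(b)] Let $\mathcal B$ be any linear space of motions whose pairs
$(y,f)$ have an m-dissipative closure. Then this closure is $\cA_\cM$ for a
maximal passive $\cM$. If $\mathfrak H$ is definite, then $\tr\mathcal B$
itself is maximal passive.
\item[(c)] If $\cM$ is strictly passive, then $\cA_\cM$ is the graph of $A$,
and $e^{tA}$ acts on all of $X$.
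\end{enumerate}
\end{thm}

\begin{proof}
(a) Dissipativity follows from \eqref{eq:green}. The space
$\mathcal V=\tr\cN_1$ is nonnegative, and it has dimension $\nu$ by
Theorem~\ref{thm:ports}. A vector in $\mathcal V\cap\cM$ is neutral, hence
orthogonal to both semidefinite spaces. By counting dimensions,
$\mathcal V+\cM$ is the orthogonal complement of $\mathcal V\cap\cM$. Each
vector of $\mathcal V\cap\cM$ is the trace of a motion with $y=f=0$, so by
\eqref{eq:green} it is orthogonal to all traces. Thus the trace of every
motion lies in $\mathcal V+\cM$.

Given a smooth $\xi_0$, solve $(P-JS)\xi=P\xi_0$. Then $(\xi,\xi-\xi_0)$ is a
motion with $y-f=D\xi_0$. Subtracting an element of $\cN_1$ moves its trace
into $\cM$ and does not change $y-f$. So the differences $y-f$ are dense in
$X$. They form a closed set because $\cA_\cM$ is closed and dissipative.

(b) By \eqref{eq:green}, $\tr\mathcal B$ is nonpositive, so it lies in a
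maximal passive $\cM$. Then $\cA_\cM$ is a dissipative extension of the given
closure, and hence equal to it. If $\dim\tr\mathcal B<\nu$, there is a
nonzero $u_1\in\cN_{-1}$ whose trace is orthogonal to $\tr\mathcal B$. Then
$\langle y_1,y-f\rangle=0$ on $\mathcal B$, so $y_1=0$. This is impossible if
$\mathfrak H$ is definite.

(c) For motions with $\tr u\in\cM$ we have
\begin{equation}\label{eq:strict}
|\tr u|^2\le-C\re\langle y,f\rangle .
\end{equation}
So the trace extends continuously to $\cA_\cM$, and \eqref{eq:green} and
\eqref{eq:strict} persist. If $(0,f)\in\cA_\cM$, its trace vanishes, and $f$
is orthogonal to the state of every motion. Since $\det P\not\equiv0$, every
smooth $\xi$ is the first component of a motion. Hence $f=0$.
\end{proof}

\begin{note}
Every smooth solution of \eqref{eq:sys} with traces in $\cM$ gives an orbit
$y=D\xi$ of $e^{tA}$. Conversely, if $\mathfrak H$ is definite, then $D$ has
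a polynomial left inverse $D^-$, and for every orbit $\xi=D^-y$ solves
\eqref{eq:sys} in the sense of distributions. In Example~\ref{ex:bbm} the
Hamiltonian is definite and $\nu=2$, while the three conditions leave a trace
space of dimension at most one. By (b), they do not define an m-dissipative
relation.
\end{note}

\section{Dispersion branches and boundary stabilization}\label{sec:stab}

\subsection{Dispersion branches and statement of the results}

For large real $|k|$ the matrix $Q(ik)$ is positive definite. Its
Gram-Schmidt pivots are rational and positive for both signs of $k$, so their
square roots are meromorphic at infinity. This gives a matrix $G(k)$,
meromorphic at infinity, with $G^*Q(ik)G=I$ for large real $|k|$. By
Rellich's theorem \cite[Section II.6]{Kato}, an analytic family of Hermitian
matrices has analytic eigenvalues and analytic orthonormal eigenvectors. We
apply it in the variable $1/k$ to $-iG^*(S^\dagger JS)(ik)G$, multiplied by a
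power of $1/k$. We obtain functions $\omega_j(k)$ and $v_j(k)$,
$j=1,\dots,n$, holomorphic for $|k|\ge k_0$ and meromorphic at infinity, such
that
\[
u_{j,k}=\bigl(v_j(k),\,i\omega_j(k)v_j(k)\bigr)e^{ikz}
\]
is a motion. For real $k$ the $\omega_j(k)$ are real, and the vectors
$y_j(k)=D(ik)v_j(k)$ form an orthonormal basis of $\ran D(ik)$. In
particular, $y_j$ is holomorphic at infinity.

\begin{definition}
Let $\gamma$ denote a nonzero real number and $r\ge1$ an integer. The branch
$\omega_j$ is
\begin{itemize}
\item \emph{fast} if $\omega_j(k)=\gamma k^r(1+O(1/k))$;
\item \emph{slow of order $r$} if
$\omega_j(k)=\omega_j^\infty+\gamma k^{-r}(1+O(1/k))$;
\item \emph{flat} if it is a constant $\omega_j^\infty$.
\end{itemize}
\end{definition}

Every branch is of one of these types. Since
$\Delta(i\omega,ik)=\det P(ik)\prod_ji(\omega-\omega_j(k))$, letting
$k\to\infty$ gives
\[
c(\lambda)=\mathrm{const}\cdot\prod_{\omega_j\text{ not fast}}
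(\lambda-i\omega_j^\infty).
\]
Also, $\Delta(i\omega,\cdot)\equiv0$ exactly when $\omega$ is the value of a
flat branch.

To allow arbitrary boundary controls, we call a pair
$y\in C^1([0,\tau];X)$, $\mathsf w\in C([0,\tau];\tW^2)$ a \emph{trajectory}
if $(y,\dot y,\mathsf w)$ lies at each time in the closure of the triples
$(y,f,\tr u)$ of motions. This includes all smooth solutions of
\eqref{eq:sys}, whatever their boundary values.

\begin{thm}[Exponential stabilizability]\label{thm:exp}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(i)] The coefficient $c$ in \eqref{eq:Delta} is constant, that is, all
branches are fast.
\item[(ii)] Every strictly passive boundary condition gives an exponentially
stable semigroup.
\item[(iii)] Some maximal passive boundary condition gives an exponentially
stable semigroup.
\item[(iv)] There are $\tau,C>0$ such that every $y_0$ in a dense subspace of
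$X$ is the initial value of a trajectory with
$\|y(\tau)\|\le\frac12\|y_0\|$ and
$\int_0^\tau|\mathsf w|\,dt\le C\|y_0\|$.
\end{enumerate}
\end{thm}

Let $F$ be the set of limits $\omega_j^\infty$ of the slow branches, and let
$r_j$ be their orders. If $F\ne\emptyset$, put
\[
N(r)=\Bigl\lfloor\frac r2\Bigr\rfloor+1,\qquad
\alpha=\max_j\frac{2N(r_j)}{r_j}\in(1,2],\qquad
\phi(\lambda)=\prod_{\omega\in F}\frac{\lambda-i\omega}{\lambda-i\omega-1}.
\]

\begin{thm}[Exact decay rate]\label{thm:rate}
Let Assumption~\ref{ass} hold, and suppose that some branch is slow and none
is flat. For every strictly passive boundary condition, $\phi(A)$ has dense
range, all orbits of $e^{tA}$ tend to zero, and there is $C>0$ such that
\[
C^{-1}t^{-1/\alpha}\le\|e^{tA}\phi(A)\|\le Ct^{-1/\alpha},\qquad t\ge1 .
\]
\end{thm}

\begin{note}\label{note:flat}
The remaining case is immediate. If a flat branch has the value $\omega$,
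then $i\omega P-JS$ annihilates a nonzero polynomial vector $v(s)$. For every
nonzero $\varphi\in C_c^\infty(0,\ell)$, the function
$\xi=v(\partial_z)\varphi$ defines a motion in $\cN_{i\omega}$ with $y\ne0$
and zero trace. Such oscillations are never damped.
\end{note}

The two theorems rest on an upper and a lower estimate, which we derive first.

\subsection{An estimate in the frequency domain}

The effective port vector of $u_{j,k}$ has the form $e^{ikz}\pi_j(k)$, with
$\pi_j$ meromorphic at infinity.

\begin{lemma}\label{lem:pi}
For large $|k|$ we have $|\pi_j(k)|\le C(1+|\omega_j(k)|)/|k|$.
\end{lemma}

\begin{proof}
By meromorphy it suffices to take $k$ real. By Theorem~\ref{thm:ports}, a
motion $u\in\cN_1$ is determined by $\tw(0)$, which is arbitrary. So
$\tw'(0)=L\tw(0)$ for a linear map $L$. At $z=0$, equation \eqref{eq:local}
for $u_{j,k}$ and $u$ reads
\[
[\pi_j(k),(L-ik)\tw(0)]=(1-i\omega_j(k))\,y_j(k)^*y(0).
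\]
Here $|y(0)|\le C|\tw(0)|$ and $\|(L-ik)^{-1}\|\le C/|k|$. The claim follows
because the form is nondegenerate on $\tW$.
\end{proof}

Let $u$ be a motion, let $\omega\in\R$, and put $g=i\omega y-f$. Define
\[
\hat y(k)=\int_0^\ell e^{-ikz}y\,dz,\quad
\hat y_j(k)=y_j(\bar k)^*\hat y(k),\quad
a_j(k)=[\pi_j(\bar k),\tw(0)],\quad
b_j(k)=[\pi_j(\bar k),\tw(\ell)],
\]
and define $\hat g$ and $\hat g_j$ likewise. These functions are holomorphic
in $k$. Equation \eqref{eq:green} for $u_{j,k}$ and $u$ becomes
\begin{equation}\label{eq:global}
i\bigl(\omega-\omega_j(k)\bigr)\hat y_j(k)
=\hat g_j(k)+e^{-ik\ell}b_j(k)-a_j(k).
\end{equation}
This holds first for real $k$, and then for all complex $k$ with
$|k|\ge k_0$ by analytic continuation.

The next lemma allows us to ignore bounded wave numbers and small sets of
resonant ones.

\begin{lemma}\label{lem:red}
Suppose that no branch is flat. For every sufficiently large $k_0$ there are
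$\epsilon_0,C>0$ such that, for all motions, all $\omega\in\R$ and all sets
$E\subset\R$ of measure at most $\epsilon_0$,
\[
\|y\|\le C\Bigl(\sum_j\|\hat y_j\|_{L^2(I)}+\|g\|+|\tr u|\Bigr),
\qquad I=\{k\in\R:|k|>k_0\}\setminus E .
\]
\end{lemma}

\begin{proof}
The map $y\mapsto(2\pi)^{-1/2}\hat y|_{[-k_0,k_0]}$ is a compact contraction,
so it attains its norm. This norm is less than one because $\hat y$ is
entire. Also $|\hat y(k)|^2\le\ell\|y\|^2$. Hence
$\|y\|\le C\|\hat y\|_{L^2(I)}$ if $\epsilon_0$ is small.

Let $X_0$ be the closure of $D\,C_c^\infty(0,\ell)$, and write $y=y^0+y^1$
with $y^0\in X_0$ and $y^1\in X_1:=X\ominus X_0$. Since
$\hat y^0(k)\in\ran D(ik)$, the components of $\hat y(k)$ and $\hat y^1(k)$
orthogonal to $\ran D(ik)$ agree. Therefore
\begin{equation}\label{eq:y1}
\|y\|\le C\Bigl(\sum_j\|\hat y_j\|_{L^2(I)}+\|y^1\|\Bigr).
\end{equation}
By the Smith form of $D$, every element of $X$ is $D\xi$ for a distribution
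$\xi$. If it lies in $X_1$, then $Q\xi=D^\dagger D\xi=0$. So $X_1$ is
contained in the finite-dimensional space $D\ker Q$, and it remains to bound
$\langle D\xi_0,y\rangle$ for a fixed $\xi_0\in\ker Q$.

Since $\det JS\not\equiv0$, there is a motion with second component $\xi_0$.
Then \eqref{eq:green} gives
$|\langle D\xi_0,y\rangle|\le C(|\tr u|+\|g\|+|\omega|\|y\|)$. For small
$|\omega|$, the last term is absorbed by the left side of \eqref{eq:y1}.

For the other $\omega$, note that
$R^\dagger\Theta_n\binom{P\xi_0}{0}=Q\xi_0=0$. By Lemma~\ref{lem:jet}(b) we
can write $\xi_0=\xi_1+\xi_2$ with $S\xi_1=0$ and $P\xi_2=0$. Thus
$(\xi_1,0)$ and $(0,\xi_2)$ are motions, and \eqref{eq:green} gives
\[
|\langle D\xi_1,i\omega y-g\rangle|+|\langle D\xi_2,y\rangle|\le C|\tr u| .
\]
As $|\omega|$ is now bounded below,
$|\langle D\xi_0,y\rangle|\le C(\|g\|+|\tr u|)$.
\end{proof}

On a slow branch of order $r$ we shall use the coordinate $\kappa=k+O(1)$
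defined near infinity by
\[
\omega_j(k)=\omega_j^\infty+\gamma\kappa^{-r}.
\]
It is biholomorphic and real for real $k$. By Lemma~\ref{lem:pi}, $\pi_j$ is
a convergent power series in $1/\kappa$ \emph{without constant term}.

\begin{proposition}\label{prop:upper}
Suppose that no branch is flat. Put $\vartheta(\omega)=1$ if $F=\emptyset$,
and $\vartheta(\omega)=1+\dist(\omega,F)^{-\alpha/2}$ otherwise. There is
$C>0$ such that, for all motions and all $\omega\in\R\setminus F$,
\begin{equation}\label{eq:upper}
\|y\|\le C\bigl(\vartheta(\omega)^2\|g\|+\vartheta(\omega)|\tr u|\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Take $k_0$ large, and then $d_0>0$ small. If $\dist(\omega,F)\le d_0$, each
slow branch either satisfies $|\omega-\omega_j^\infty|\le d_0$ or stays at a
fixed positive distance from $\omega$ for $|k|\ge k_0$. For the $\omega$ with
$\dist(\omega,F)>d_0$ we use a second, larger value of $k_0$, for which all
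slow branches stay at distance at least $d_0/2$ from $\omega$.

We bound each $\|\hat y_j\|_{L^2(I)}$ by the right side of
\eqref{eq:upper}. Each branch contributes to $E$ at most two intervals of
length $\epsilon_0/2n$. Lemma~\ref{lem:red} then completes the proof.

\emph{A fast branch.} On each half-line $\pm k\ge k_0$, the function
$\omega_j$ is monotone and $|\omega_j'|\ge|k|^{r-1}/C$. Let $k_*$ minimize
$|\omega-\omega_j|$ on the half-line. Then
\[
|\omega-\omega_j(k)|\ge|\omega_j(k_*)-\omega_j(k)|
\ge|k-k_*|\,|k|^{r-1}/C .
\]
By Lemma~\ref{lem:pi}, $|a_j|+|b_j|\le C|k|^{r-1}|\tr u|$. Hence
\eqref{eq:global} gives $|\hat y_j|\le C(|\hat g|+|\tr u|)/|k-k_*|$. Outside
an interval centred at $k_*$, the $L^2$ norm of $\hat y_j$ is at most
$C(\|g\|+|\tr u|)$.

\emph{A slow branch away from $\omega$.} Here
$|\hat y_j|\le C(|\hat g|+|\tr u|/|k|)$, which gives the same bound.

\emph{A slow branch with $d=|\omega-\omega_j^\infty|\le d_0$.} Put
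$\rho=(|\gamma|/d)^{1/r}$, $h=r-N(r)=\lceil r/2\rceil-1$ and
\[
B=\rho^{-1/2}\|g\|+\rho^{-h-1}|\tr u| .
\]
The equation $\omega_j(k)=\omega$ reads $\kappa^r=\pm\rho^r$. It has at least
$h$ roots in each of the upper and lower half-planes, and these satisfy
$|\im k|\ge\rho/C$. At a root in the lower half-plane, the left side of
\eqref{eq:global} vanishes, $|\hat g_j|\le C\rho^{-1/2}\|g\|$, and
$e^{-ik\ell}$ is exponentially small in $\rho$. So $|a_j|\le CB$ there.
Expand
\[
a_j=\sum_{l=1}^ha^{(l)}(\rho/\kappa)^l
+O\bigl(|\kappa|^{-h-1}|\tr u|\bigr).
\]
At the $h$ roots, the values of $\rho/\kappa$ are distinct $2r$-th roots of
unity. Inverting a Vandermonde matrix therefore gives $|a^{(l)}|\le CB$. The
same argument applies to $b_j$, using the roots in the upper half-plane and
\eqref{eq:global} multiplied by $e^{ik\ell}$. Since $1\le h+1\le r$, we
obtain for real $k$
\[
|a_j|+|b_j|\le CB\max\bigl\{\rho/|\kappa|,\,(\rho/|\kappa|)^r\bigr\}.
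\]
On the other hand,
$|\omega-\omega_j|\ge|\gamma|\,\bigl|\rho^{-r}-|\kappa|^{-r}\bigr|$, whence
\[
\frac1{|\omega-\omega_j|}\le
C\,\frac{\max(|\kappa|,\rho)\,\min(|\kappa|,\rho)^r}
{\bigl||\kappa|-\rho\bigr|}.
\]
Outside two intervals centred at the points where $\kappa=\pm\rho$, equation
\eqref{eq:global} now yields
\[
|\hat y_j|\le C\rho^{r+1}
\Bigl(|\hat g|+\frac{B}{\bigl||\kappa|-\rho\bigr|}\Bigr).
\]
Thus $\|\hat y_j\|_{L^2(I)}\le C(\rho^{r+1}\|g\|+\rho^{N(r)}|\tr u|)$.
Finally, $r+1\le2N(r)$ and $\rho^{N(r)}\le C\vartheta(\omega)$.
\end{proof}

\subsection{Slow waves with small port variables}

\begin{proposition}\label{prop:lower}
Consider a slow branch of order $r$, and put $N=N(r)$. There is a sequence of
numbers $\rho\to\infty$, with bounded gaps, and there are motions
$u_\rho\in\cN_{i\omega}$, $\omega=\omega_j^\infty+\gamma\rho^{-r}$, such that
\[
\|y_\rho\|=1,\qquad|\tr u_\rho|\le C\rho^{-N}.
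\]
Along every trajectory,
\begin{equation}\label{eq:nogo}
\|y(t)\|\ge|\langle y_\rho,y(0)\rangle|
-C|\tr u_\rho|\int_0^t|\mathsf w(t')|\,dt' .
\end{equation}
\end{proposition}

\begin{proof}
The set $\Gamma=\{\theta:\theta^r=1,\ \im\theta\ge0\}$ has $N$ elements. By
Vandermonde's determinant there are nonzero numbers $m_\theta$, with $m_1=1$,
such that
\begin{equation}\label{eq:mom}
\sum_{\theta\in\Gamma}m_\theta\theta^{-l}=0,\qquad l=1,\dots,N-1 .
\end{equation}
Let $k_\theta$ be the value of $k$ at $\kappa=\rho\theta$, and put
\[
u=\sum_{\theta\in\Gamma}m_\theta u_{j,k_\theta}
+e^{ik_1\ell}\sum_{\theta\in\Gamma,\ \im\theta>0}
\bar m_\theta\,e^{-ik_{\bar\theta}\ell}\,u_{j,k_{\bar\theta}}
\ \in\cN_{i\omega}.
\]
If $r$ is odd, let $\rho$ run through the large integers. If $r$ is even,
choose $\rho$ such that $e^{i(k_1-k_{-1})\ell}=m_{-1}/\bar m_{-1}$. Such
$\rho$ exist with bounded gaps, because $k_1-k_{-1}=2\rho+O(1)$ is real and
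continuous in $\rho$. Up to exponentially small terms,
\[
\tw(0)=\sum_{\theta\in\Gamma}m_\theta\pi_j(k_\theta),\qquad
\tw(\ell)=e^{ik_1\ell}\sum_{\theta\in\Gamma}
\bar m_\theta\pi_j(k_{\bar\theta}).
\]
By \eqref{eq:mom} and its conjugate, both sums are $O(\rho^{-N})$.

The terms with non-real $\theta$ are boundary layers whose states have norm
$O(\rho^{-1/2})$. The one or two remaining terms have asymptotically
orthogonal states of norm $|m_\theta|\sqrt\ell$. So $\|y\|$ has a positive
limit, and normalization gives $u_\rho$.

Along a trajectory, \eqref{eq:green} gives
$\frac{d}{dt}\langle y_\rho,y\rangle
=i\omega\langle y_\rho,y\rangle+\{\tr u_\rho,\mathsf w\}$. This implies
\eqref{eq:nogo}.
\end{proof}

\begin{note}
By \eqref{eq:nogo} and the Cauchy-Schwarz inequality, a control with
$\int|\mathsf w|^2dt\le C$ needs a time of order at least $\rho^{2N}$ to
halve the norm of $y_\rho$. This holds however the control is produced. The
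time scale behind Theorem~\ref{thm:rate} is therefore not an artefact of
static linear damping.
\end{note}

\subsection{Proofs of the theorems}

Suppose that no branch is flat and that $\cM$ is strictly passive. By
\eqref{eq:strict}, motions with trace in $\cM$ satisfy
$|\tr u|^2\le C\|y\|\|g\|$. So \eqref{eq:upper} gives
$\|y\|\le C\vartheta(\omega)^2\|g\|$, and this passes to the closure. An
imaginary spectral point of $A$ lies on the boundary of the spectrum, and is
therefore an approximate eigenvalue. Hence $i\omega$ is in the resolvent set
and
\begin{equation}\label{eq:res}
\|(i\omega-A)^{-1}\|\le C\vartheta(\omega)^2,\qquad\omega\in\R\setminus F .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
A contraction semigroup on a Hilbert space is exponentially stable if its
resolvent exists and is bounded on the imaginary axis \cite{Pruss}. Thus
\eqref{eq:res} shows that (i) implies (ii). Clearly (ii) implies (iii). It
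also implies (iv), since by \eqref{eq:strict} the orbits starting in the
domain of $A$ are trajectories with
$\int_0^\infty|\mathsf w|^2dt\le C\|y_0\|^2$.

Suppose that (i) fails. Proposition~\ref{prop:lower} or
Note~\ref{note:flat} provides a sequence of motions $u\in\cN_{i\omega}$ with
$\omega$ real and bounded, $\|y\|=1$ and $\tr u\to0$. Inequality
\eqref{eq:nogo} holds for each of them, and it excludes (iv).

Choose a linear right inverse of $\tr$ on its finite-dimensional range, and
subtract from $u$ the image of $\tr u$. The resulting motions have zero
trace, and they satisfy $\|y\|\to1$ and $\|f-i\omega y\|\to0$. So for every
maximal passive $\cM$ the generator has an imaginary approximate eigenvalue.
This excludes (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We use the functional calculus for functions $h$ that are holomorphic in the
left half-plane and continuous on its closure, including infinity. Von
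Neumann's inequality for the Cayley transform of $A$ \cite{NF} gives
$\|h(A)\|\le\sup|h|$. Each factor of $\phi$ maps the left half-plane onto the
disc $|\zeta-\frac12|<\frac12$. Powers of $\phi$ are defined factor by
factor. Since $\alpha>1$, both $\phi$ and $\phi^\alpha$ are Lipschitz on the
closed left half-plane.

\emph{Upper bound.} Put $B=\phi^\alpha(A)$. For $\omega\notin F$,
\[
(i\omega-A)^{-1}B=\phi^\alpha(i\omega)(i\omega-A)^{-1}+h_\omega(A),\qquad
h_\omega(\lambda)=
\frac{\phi^\alpha(\lambda)-\phi^\alpha(i\omega)}{i\omega-\lambda}.
\]
Both terms are bounded uniformly in $\omega$, the first by \eqref{eq:res} and
the second by the Lipschitz property. The resolvent identity and
$\|(\lambda-A)^{-1}\|\le1/\re\lambda$ then show that $(\lambda-A)^{-1}B$ is
bounded for $\re\lambda>0$. By Plancherel's theorem, convolution with
$e^{tA}B$ is bounded on $L^2(0,\infty;X)$. Apply it to the function equal to
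$e^{sA}y$ for $s\le t$ and to zero afterwards, as in \cite{BCT}. This gives
\[
\frac{t^3}3\|e^{tA}By\|^2\le\int_0^ts^2\|e^{sA}By\|^2ds\le Ct\|y\|^2 ,
\]
so $\|e^{tA}B\|\le C/t$.

For $0<\epsilon\le1$ put
$\phi_\epsilon(\lambda)=\prod_{\omega\in F}
(\lambda-i\omega)/(\lambda-i\omega-\epsilon)$. On the left half-plane,
$|\lambda-i\omega-\epsilon|\ge\max(|\lambda-i\omega|,\epsilon)$. Together
with $1<\alpha\le2$, this gives
\[
|\phi(1-\phi_\epsilon)|\le C\epsilon,\qquad
|\phi^{1-\alpha}\phi_\epsilon|\le C\epsilon^{1-\alpha}.
\]
From $\phi=\phi(1-\phi_\epsilon)+\phi^\alpha\cdot\phi^{1-\alpha}\phi_\epsilon$
we obtain $\|e^{tA}\phi(A)\|\le C(\epsilon+\epsilon^{1-\alpha}/t)$. Take
$\epsilon=t^{-1/\alpha}$.

\emph{Density and strong stability.} Let $Ay=i\omega y$ with $\omega$ real.
The trace vanishes by \eqref{eq:strict}, so
$\langle f_1-i\omega y_1,y\rangle=0$ for every motion $u_1$. Since
$\Delta(i\omega,\cdot)\not\equiv0$, the equation
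$(i\omega P-JS)\xi=P\xi_0$ can be solved for every smooth $\xi_0$. The motion
$(\xi,i\omega\xi-\xi_0)$ then gives $\langle D\xi_0,y\rangle=0$. Hence $y=0$.
For a generator of contractions, $\ker(A-i\omega)=\ker(A^*+i\omega)$, so each
factor of $\phi(A)$ has dense range. Thus $\phi(A)$ has dense range, and by
the upper bound all orbits tend to zero.

\emph{Lower bound.} Take a slow branch with $2N/r=\alpha$, and the motions
$u_\rho$ and frequencies $\omega$ of Proposition~\ref{prop:lower}. Put
$d=|\gamma|\rho^{-r}$ and $y=(i\omega-A)^{-1}y_\rho$. Let $\mathsf w$ be the
trace of $(y,Ay)$. By \eqref{eq:green} and \eqref{eq:strict},
\[
1=|\{\tr u_\rho,\mathsf w\}|\le C\rho^{-N}\|y\|^{1/2}.
\]
Thus $y^\circ=y/\|y\|$ satisfies $\|(A-i\omega)y^\circ\|\le Cd^\alpha$. It
follows that
\[
\|\phi(A)y^\circ-\phi(i\omega)y^\circ\|\le Cd^\alpha,\qquad
\|e^{tA}y^\circ\|\ge1-Ctd^\alpha .
\]
Moreover $|\phi(i\omega)|\ge d/C$ and $\alpha>1$. So there is $C_1$ such
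that, for large $\rho$, we have $\|e^{tA}\phi(A)\|\ge d/C_1$ whenever
$t\le d^{-\alpha}/C_1$. Consecutive values of $d$ have bounded ratios, and the
lower bound follows for all $t\ge1$.
\end{proof}

\subsection{Examples}

\begin{example}[Local and non-local rods]
The symplectic formulation of the rod in \cite{MS}, with unit constants, has
$P=I$, $S=\diag(1-s^2,1)$ and $J=-\Theta_1$. Here $\Delta=\lambda^2+1-s^2$,
so damping at the energy ports gives exponential decay.

For the non-local rod of Example~\ref{ex:rod},
\[
\Delta=-(1+\mu\lambda^2)s^2+\lambda^2,\qquad
\omega^2=\frac{k^2}{1+\mu k^2}.
\]
Both branches are slow of order $2$. However small $\mu$ is, the rod is not
exponentially stabilizable through its ports. Under any strictly passive
condition, the sharp uniform decay rate of the energy is $1/t$ for initial
states $\phi(A)y_0$ with $\|y_0\|\le1$. The same holds in
Example~\ref{ex:bbm}, where $c=-\lambda$ and $r=1$.

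Adding a strain gradient term to the non-local rod means taking
$S=\diag(1-\mu_1s^2,1)$ with $0<\mu_1\ne\mu$. Then $\nu=4$ and $c=\mu_1$, so
exponential stabilizability is restored. On the other hand,
$P=\diag((1-s^2)^{r+1},1)$ and $S=I$ give slow branches of order $r$. Hence
all the exponents in Theorem~\ref{thm:rate} occur.
\end{example}

\begin{example}[Non-local beams]
Let $P=\diag(1-\mu s^2,1-\mu_1s^2)$, $S=I$ and $J=s^2\Theta_1$, where $\mu>0$
is the non-local parameter and $\mu_1\ge0$ the rotary inertia. Then
\[
\Delta=\lambda^2(1-\mu s^2)(1-\mu_1s^2)+s^4,\qquad
c=1+\mu\mu_1\lambda^2 .
\]
The non-local Euler-Bernoulli beam ($\mu_1=0$) is exponentially stabilizable.
The non-local Rayleigh beam ($\mu_1>0$) is not. It has $r=2$ and $\alpha=2$.
\end{example}

\section{Conclusions}

We have determined the contraction semigroups and the exponentially
stabilizable systems among the constant coefficient boundary port-Hamiltonian
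systems on an interval with implicitly defined positive energy. The degree of
$\det(\lambda P-JS)$ in $s$ counts the effective ports, and its leading
coefficient decides stabilizability. When there are slow branches and no flat
ones, their orders fix the decay rate under every strictly passive boundary
condition.

Three questions are not treated here. The decay results use damping at both
ends, and damping at one end would require an analysis of the boundary layers
at the other. The case $\det Q\equiv0$, which includes distributed algebraic
constraints, is excluded by Assumption~\ref{ass}. Finally, the proofs use
constant coefficients in an essential way.

\end{document}
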